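\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}
\usepackage{hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Short Proofs for a Booby Trap Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In the booby trap game of Lidbetter and Lin, a defender hides traps in a space of measure $1$, and an attacker picks a subset, winning its measure if it is free of traps.
This paper gives short, self-contained proofs for the two main cases of the game.
For $k$ traps in a subset of Euclidean space, we obtain the value $k^k/(k+1)^{k+1}$ by letting the attacker toss a coin for each cell of a grid.
For one trap on a tree, where the attacker's set must be connected, Lidbetter and Lin bounded the value within a factor of $27/25$, and Rostami has since found it exactly.
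We derive the exact value by letting the defender use the centroid of a random measure.
The only geometry needed is the classical centroid lemma.
We also recover the $27/25$ bound and the known values for star networks.
\end{abstract}

\section{Introduction}

We study a zero-sum game, due to \cite{LL24}, in which an attacker must decide how much of a dangerous region to take.
A defender secretly puts $k$ booby traps in a space $Q$ of measure $1$.
The attacker names a subset of $Q$, and is paid its measure provided that it holds no trap.
One may think of a poacher who enlarges his catch by covering more ground, but forfeits all of it if he passes a hidden warden.

\cite{LL24} prove two main results, which we cite by the numbering of the arXiv version.
The first (their Theorem~1) is that the value is $k^k/(k+1)^{k+1}$ when $Q$ is a compact subset of Euclidean space.
The second (their Corollary~11) concerns one trap on a tree, where the attacker is confined to connected sets, and gives bounds on the value whose ratio is at most $27/25$.
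They go on to solve three families of stars, each by its own calculation, and conjecture that their \textit{partition strategy} is optimal for the attacker on every tree.
\citet[Theorem~1]{R26} proves this conjecture, even for arbitrary reward measures, and so gives the tree result its strongest known form.

The results in this paper are therefore known, and our contribution lies in the proofs.
In Euclidean space, we let the attacker choose small cells independently.
This removes the division into equal parts, the binomial coefficients and the rounding estimates of the original proof.
On a tree, the difficulty is to find an optimal defense.
\cite{R26} builds one from the subtrees that lie beyond each point of the tree.
Our observation is that no such construction is needed: the defender can hang a random weight at the root of a random branch, and put the trap at the centroid of the weighted branch.
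The centroid lemma, which \cite{LL24} already need for their approximate solution, then does all the geometric work for the exact one.

Several ingredients come from earlier work.
The continuous game grew out of a game with boxes studied by \cite{LL20}.
As we recall, their general bounds for that game already use the idea of opening boxes independently, so we claim only its application to the continuous game.
Their Theorem~3 protects a box of reward $y$ with probability $1-v/y$, where $v$ is the value, and the same function drives the proof of \cite{R26} and ours.
Our defender selects each branch with the probability that Rostami assigns to it, and the inequality $2v \ge a_1$ below is in Lemma~4 of that paper.\footnote{Our comparison with \cite{R26} rests on that paper up to the opening of its Section~3.2, including its outline of the remaining steps. We do not claim that the final distribution of the trap differs from Rostami's, or that our Lemma~\ref{lem:transfer} has no counterpart in those steps.}
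Centroids of trees go back to \cite{J1869}; for weighted trees and the link with average distance, see \cite{G71} and \cite{KH79}.
Background on the wider field of search games can be found in \cite{AG03}.

Section~\ref{sec:euclid} treats the game in Euclidean space.
Section~\ref{sec:tree} solves the game with one trap on a tree, and Section~\ref{sec:star} reads off the values for stars.
Section~\ref{sec:conclusions} offers closing remarks.

\section{Booby Trap Game in Euclidean Space}
\label{sec:euclid}

Let $\lambda$ be Lebesgue measure, and let $Q$ be a measurable subset of Euclidean space with $\lambda(Q)=1$.
Up to scale, this covers every compact set of positive measure.
In the game $\Gamma_k(Q)$, the defender puts traps at $k \ge 1$ distinct points of $Q$, and the attacker picks a measurable set $S \subseteq Q$.
The payoff to the attacker is $\lambda(S)$ if $S$ contains no trap, and $0$ otherwise.

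\begin{theorem} \label{thm:euclid}
The value of $\Gamma_k(Q)$ is
\[
\max_{0 \le p \le 1} p(1-p)^k = \frac{k^k}{(k+1)^{k+1}}.
\]
Independent uniform traps are optimal for the defender, and the attacker can guarantee any amount less than the value.
\end{theorem}
\textit{Proof.}
Independent uniform traps are almost surely distinct, and against them a set of measure $p$ earns $p(1-p)^k$.
This is largest at $p=1/(k+1)$.

For the attacker, fix this $p$ and let $0<\varepsilon<1/k$.
Cut $Q$ into cells by a grid of half-open cubes of volume $\varepsilon$, and take each cell independently with probability $p$.
Wherever the traps are, they occupy at most $k$ cells, so the attacker avoids them with probability at least $(1-p)^k$.
The measure he takes from the other cells is independent of this event, and has mean at least $p(1-k\varepsilon)$.
He therefore guarantees $(1-k\varepsilon)\,p(1-p)^k$, and $\varepsilon$ is arbitrarily small.
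\hfill $\Box$

\bigskip

The proof shows why the two bounds meet.
Whichever player randomizes, the traps miss the attacker's set independently, each with probability $1-p$, as long as they lie in different cells.
When $Q$ is compact, only finitely many coins are tossed.

\section{Booby Trap Game with One Trap on a Tree}
\label{sec:tree}

Now let $Q$ be a finite tree whose arcs are intervals of total length $1$.
Write $\lambda$ for length and $d$ for distance along the tree.
In the game $\Gamma'_1(Q)$, the defender puts one trap at any point of $Q$, the attacker picks a \textit{connected} set $S \subseteq Q$, and the payoff is as before.
A connected set meets each arc in an interval, so it is a Borel set.
We begin with the centroid lemma, and then give a strategy for each player with the same guarantee.

\subsection{Centroid of a Measure}

A \textit{centroid} of a finite Borel measure $\nu$ on $Q$ is a point $x$ that minimizes $\int d(x,z)\,\nu(dz)$.
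One exists because the integral is continuous in $x$ and $Q$ is compact.
The next lemma is classical, and we include the usual proof, which is also the one in \citet[Lemma~3]{R26}.

\begin{lemma} \label{lem:centroid}
If $x$ is a centroid of $\nu$, then $x$ lies in every connected set $S$ with $\nu(S) > \nu(Q)/2$.
\end{lemma}
\textit{Proof.}
A connected set that misses $x$ lies in one component $B$ of $Q \setminus \{x\}$.
For small $\varepsilon>0$, let $x_\varepsilon$ be the point of $B$ at distance $\varepsilon$ from $x$.
The quotient $(d(x_\varepsilon,z)-d(x,z))/\varepsilon$ lies in $[-1,1]$, equals $1$ for $z \notin B$, and tends to $-1$ for $z \in B$ as $\varepsilon \to 0$.
Its integral is nonnegative by the choice of $x$, so in the limit $\nu(B) \le \nu(Q \setminus B)$.
\hfill $\Box$

\bigskip

Let $c$ be a centroid of $\lambda$.
Call the components $B_1,\ldots,B_n$ of $Q \setminus \{c\}$ the \textit{branches}, and number them so that their lengths satisfy $a_1 \ge \cdots \ge a_n$.
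Lemma~\ref{lem:centroid} gives $a_1 \le 1/2$.
Removing any point other than $c$ leaves $c$ in a component longer than $1/2$, so $c$ is also the centroid of the tree in the sense of \cite{LL24}.

\subsection{Attacker's Partition Strategy}

Put $r_j = 1-a_1-\cdots-a_j$.
For each $j \ge 1$ with $r_j>0$, let
\[
U_j = \frac{j}{1/a_1+\cdots+1/a_j+1/r_j}, \qquad \text{and let} \qquad v = \max_j U_j.
\]
Take a maximizing $j$, and split $Q$ into $j+1$ connected parts: the branches $B_1,\ldots,B_j$ and the remainder, which has length $r_j$.
The \textit{partition strategy} of \cite{LL24} selects one of these parts, giving a part of length $\ell$ probability $v/(j\ell)$.
These probabilities sum to $1$ because $v=U_j$.

\begin{lemma} \label{lem:attack}
The partition strategy earns at least $v$ against every trap.
\end{lemma}
\textit{Proof.}
Exactly $j$ of the parts are free of the trap, and each of them contributes $v/j$ to the expected payoff.
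\hfill $\Box$

\subsection{Defender's Random Centroid Strategy}

To hold a set of length $y>0$ to a payoff of $v$, the defender must hit it with probability at least
\[
f(y) = 1-\frac{v}{y}.
\]
The function $f$ is increasing and concave.
The inequality $U_j \le v$ rearranges to
\begin{equation} \label{eq:partition}
f(a_1)+\cdots+f(a_j)+f(r_j) \le 1 \qquad \text{whenever } r_j>0,
\end{equation}
which also holds for $j=0$, with $r_0=1$.
Since $v \ge U_1 = a_1(1-a_1)$ and $a_1 \le 1/2$, we have $2v \ge a_1$, and $y(1-y) \le v$ for $y \le a_1$.
The latter says that
\begin{equation} \label{eq:small}
f(y) \le y \qquad \text{for } 0<y \le a_1.
\end{equation}

The \textit{random centroid strategy} draws a branch $i$ and a number $y \in (v,a_i)$, using the density $f'(y)=v/y^2$ on each of these intervals that is nonempty.
It then puts the trap at a centroid of the measure
\[
\nu_{i,y} = \lambda|_{B_i} + (2y-a_i)\,\delta_c,
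\]
which consists of length on $B_i$ and a point mass at $c$.\footnote{For a measurable choice, fix a walk that covers $Q$ and take the first centroid it visits. The integral being minimized is jointly continuous in $x$ and $y$, so the time of this visit is lower semicontinuous in $y$.}
The point mass is positive because $2y > 2v \ge a_i$.
By \eqref{eq:small}, the draws have total probability $\sum_{i:\,a_i>v} f(a_i) \le \sum_i a_i \le 1$.
With the probability left over, the trap goes at $c$.

The measure $\nu_{i,y}$ has total mass $2y$, so Lemma~\ref{lem:centroid} tells us all we need to know about where the trap is:
\begin{equation} \label{eq:hit}
\text{the draw $(i,y)$ hits every connected set $S$ with } \nu_{i,y}(S)>y.
\end{equation}
Before using this, we extend \eqref{eq:partition} from whole branches to parts of branches.

\begin{lemma} \label{lem:transfer}
Let $J \subseteq \{1,\ldots,n\}$, let $0<y_i \le a_i$ for $i \in J$, and let $0 < s \le 1-\sum_{i \in J} y_i$.
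Then
\[
f(s)+\sum_{i \in J} f(y_i) \le 1.
\]
\end{lemma}
\textit{Proof.}
The $m$th largest of the $y_i$ is at most $a_m$, so we may assume that $J=\{1,\ldots,j\}$.
For each $i \in J$ in turn, move length from $s$ to $y_i$ for as long as $s>a_1$ and $y_i<a_i$.
Length passes from a larger number to a smaller one and $f$ is concave, so the left-hand side does not decrease.
If we finish with $s \le a_1$, apply \eqref{eq:small} to every term.
Otherwise we finish with $y_i=a_i$ for all $i \in J$, so $0<s \le r_j$ and \eqref{eq:partition} applies.
\hfill $\Box$

\begin{lemma} \label{lem:defense}
Against the random centroid strategy, every connected set earns at most $v$.
\end{lemma}
\textit{Proof.}
Let $S$ be connected, with length $s$.
We may assume that $s>v$, and must show that $S$ avoids the trap with probability at most $1-f(s)=v/s$.

If $c \notin S$, then $S$ lies in one branch $B_i$, and $\nu_{i,y}(S)=s$.
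By \eqref{eq:hit}, it is hit by all draws $(i,y)$ with $v<y<s$, and these have probability $f(s)$.

If $c \in S$, put $y_i=\lambda(B_i \setminus S)$, so that $\nu_{i,y}(S)=2y-y_i$.
By \eqref{eq:hit}, the set avoids the trap only on draws $(i,y)$ with $y \le y_i$.
These have probability $\sum_{i:\,y_i>v} f(y_i)$, which is at most $1-f(s)$ by Lemma~\ref{lem:transfer}.
\hfill $\Box$

\subsection{Value of the Game}

\begin{theorem} \label{thm:tree}
For every finite tree $Q$ of length $1$, the game $\Gamma'_1(Q)$ has value $v=\max_j U_j$.
The partition strategy is optimal for the attacker, and the random centroid strategy is optimal for the defender.
\end{theorem}
\textit{Proof.}
Combine Lemmas~\ref{lem:attack} and~\ref{lem:defense}.
\hfill $\Box$

\bigskip

Because $v$ is the value, no other grouping of the branches can do better than keeping the longest ones separate.
\citet[Theorem~9]{LL24} and \citet[Lemma~4(b)]{R26} each prove this by an exchange argument, which is not needed here.

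The proof also covers the general rewards of \cite{R26}.
Replace $\lambda$ by any Borel probability measure, and list only the branches of positive measure.
If there are none, a trap at $c$ shows that the value is $0$.
Otherwise Lemmas~\ref{lem:attack}--\ref{lem:defense} and their proofs hold as written, with measure in place of length.

Theorem~\ref{thm:tree} replaces bounds of ratio $27/25$ by bounds that coincide.
The original statement also compares $v$ with one particular defense, and we include that comparison for completeness.
Here the calculation is that of \cite{LL24}, with a factorization in place of calculus.

\begin{corollary} \label{cor:ratio}
In $\Gamma'_1(Q)$ on a tree, suppose the trap is uniform on $Q$ with probability $p=4a_1/(1+4a_1^2)$, and is at $c$ otherwise.
Then every connected set earns at most $p/4$, and $p/4 \le (27/25)\,v$.
\end{corollary}
\textit{Proof.}
A set of length $s$ that contains $c$ earns $ps(1-s) \le p/4$.
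A connected set that misses $c$ has $s \le a_1 \le 1/2$, and earns $s(1-ps) \le a_1(1-pa_1)=p/4$.
Finally, $v \ge a_1(1-a_1)$ gives
\[
\frac{v}{p/4} \ge (1-a_1)(1+4a_1^2) = \frac{25+(1-6a_1)^2(2-3a_1)}{27} \ge \frac{25}{27},
\]
as required.
\hfill $\Box$

\section{Booby Trap Game with One Trap on a Star}
\label{sec:star}

If no arc of a star is longer than $1/2$, then $c$ is its center and the branches are its arcs.
The draw $(i,y)$ simply puts the trap on arc $i$, at distance $y$ from the leaf.
This one rule can replace the three different defenses in Theorems~12, 14 and~15 of \cite{LL24}.
The values found there follow from Theorem~\ref{thm:tree}, whatever the shape of the branches.

\begin{corollary}
Consider $\Gamma'_1(Q)$ on a tree with $n$ branches at its centroid.
If the branches have equal length, then the value is $n/(n^2+4)$ for even $n$, and $(n^2-1)/(n(n^2+3))$ for odd $n$.
If $n=3$, then the value is $a_1(1-a_1)$.
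\end{corollary}
\textit{Proof.}
For equal branches, $U_j=q/(n(q+1))$ with $q=j(n-j)$.
This increases with $q$, whose largest value is $n^2/4$ for even $n$ and $(n^2-1)/4$ for odd $n$.

For $n=3$, we have $U_1=a_1(1-a_1) \ge a_i(1-a_i)$ for each $i$.
Hence $U_1\sum_i 1/a_i \ge \sum_i (1-a_i)=2$, which says that $U_1 \ge U_2$.
\hfill $\Box$

\section{Conclusions}
\label{sec:conclusions}

We have solved the booby trap game in Euclidean space, and with one trap on a tree, by choosing strategies whose guarantees take little calculation.
In the first case, independent coins make the attacker's expected payoff factor.
In the second, the trap is always a centroid, so we can show that it hits a set by weighing the set, without ever locating the trap.

We have not revisited the results of \cite{LL24} on circles, on lines with several traps, or on 2-connected networks.
Lemma~\ref{lem:centroid} fails on a circle, and \cite{R26} shows that partition strategies need not be optimal once there are cycles or two traps.
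It would be interesting to know whether random centroids still give good defenses with several traps on a tree.

\end{document}
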